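\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Two-Level Test for Stable Temporal Information Processing,\\ with Sharp Thresholds for Molecular Switch Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which input-driven one-state differential equations process time-varying signals stably. Nurdin and Nijhuis proved convergence and fading memory for a molecular switch model that is linear in its state. Here linearity is dropped, and a necessary and sufficient condition is found. A model on a compact state interval forgets its initial state under every input if and only if each average of its vector field over \emph{two} input levels has a single steady state. Under a regularity condition at the two extreme steady states, which cannot be omitted, the same test is equivalent to convergence together with fading memory for every weighting function. Two-level steady states also give the exact worst-case forgetting rate and, in the nondegenerate case, the exact order of the modulus of continuity of the memory functional. Finally, convergence and fading memory are proved for recurrent networks of molecular switches, up to an input amplitude that is asymptotically optimal for every nonnegative coupling matrix as the coupling is scaled down.
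\end{abstract}

\section{Main}

A physical device can serve as a unit for computing on time series only if its response is eventually decided by its input, and not by the state in which it happened to start. Systems theory expresses this requirement through convergence \cite{Pavlov04} and fading memory \cite{BC85}. For the dynamic molecular switch (DMS) of \cite{Wang22}, Nurdin and Nijhuis \cite{NN25} proved convergence, as well as fading memory for each weighting function $w$ with
\begin{equation}\label{eq:NN}
\int_{-\infty}^0 \frac{e^{\nu\tau}}{w_\tau}\,d\tau<\infty,
\end{equation}
where $\nu$ is the smallest relaxation rate over the range of bias voltages. Their proof uses the explicit solution of the model, which is available because the model is linear in its state. Linearity is lost once the bias depends on the state, as it does under feedback. In particular, the recurrent architectures proposed in \cite{NN25} are not covered by their theorem.

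Here we extend that theorem to one-state models that are nonlinear in both the state and the input, and to networks of switches. We obtain
\begin{enumerate}
\item[(i)] a static test, involving two input levels at a time, that is necessary and sufficient for forgetting the initial state and, for regular models, for convergence and fading memory (Theorem~\ref{thm:test}),
\item[(ii)] a formula for the worst-case forgetting rate $\nu$, with matching upper and lower bounds (Theorem~\ref{thm:rate}(a)),
\item[(iii)] the modulus of continuity of the memory functional for every weighting function, which in the nondegenerate case identifies \eqref{eq:NN} as the exact condition for \emph{Lipschitz} continuity (Theorem~\ref{thm:rate}(b),(c)), and
\item[(iv)] convergence and fading memory for recurrent DMS networks of any size, under a condition whose leading constant is optimal (Theorem~\ref{thm:network}).
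\end{enumerate}

The most recent general results derive fading memory from another dynamical property. Bainier, Chaillet, Sepulchre and Franci \cite{BCSF26} derive it from incremental input-to-state stability. \'Alvarez-L\'opez, Ortega and Rossmannek \cite{AOR26} derive it, for continuous inputs and any monotone weight, from uniqueness and uniform boundedness of the past solutions. In view of these papers, merely removing \eqref{eq:NN} for an isolated switch is not claimed here as new. What they leave open is how to tell from the vector field whether the assumed property holds. The usual answer is a contraction condition, either in a fixed norm \cite{Pavlov04,DJB22} or with a state-dependent metric or averaging function that has to be found \cite{LS98,PM13}. Our test requires no such function and also decides cases in which forgetting is slower than exponential. For DMS networks with weak nonnegative coupling, fixed-norm conditions reach asymptotically at most half of the true threshold.

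A second relevant development comes from memristors. Pershin and Slipko \cite{PS19} studied the steady states of the equation obtained by averaging over a fast two-level pulse train, and bistability under pulse trains has been analysed and measured in a real device \cite{Schmitt24}. These works describe the response to the chosen pulse train. To our knowledge, it has not been shown before that such averages decide the behaviour under \emph{all} inputs. Two ingredients of our proofs have precedents in other fields. The reduction from arbitrary mixtures to pairs parallels the aggregation of single-crossing functions by Quah and Strulovici \cite{QS12}. The idea of reading extremal growth rates of a one-dimensional control system from its equilibria appears in Kawan's work on invariance entropy \cite{Kawan11}.

\section{Results}\label{sec:results}

\textbf{Notation.} We write $\mathbb R_-=(-\infty,0]$, and $V_t$ for the value of a signal $V$ at time $t$. Vectors carry the maximum norm $|\cdot|$, and $\mathbf 1=(1,\dots,1)^\top$. For a square matrix $W$, $\|W\|$ is the largest absolute row sum, $|W|$ is the matrix of absolute values, $\rho(W)$ is the spectral radius and $\sigma(W)$ is the largest real part of an eigenvalue. Proofs are deferred to the Methods section.

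\subsection{Mathematical models}

Let $X=[0,1]^n$ and let $\mathcal D$ be a nonempty compact subset of a Euclidean space. A \emph{model} is an equation
\begin{equation}\label{eq:model}
\dot x_t=f(x_t,V_t),\qquad x_t\in X,\quad V_t\in\mathcal D,
\end{equation}
where $f$ and $\partial_xf$ are continuous on $X\times\mathcal D$, $f_i\ge0$ when $x_i=0$, and $f_i\le0$ when $x_i=1$. It is a \emph{one-state model} if $n=1$. An \emph{input} is a measurable signal with values in $\mathcal D$. A \emph{pulse train} is a piecewise constant input with at most two values; it need not be periodic.

Solutions are absolutely continuous and remain in $X$ in forward time. We write $\varphi^V_{t,s}(x)$ for the state at time $t$ of the solution that starts from $x$ at time $s$, and $L$ for a Lipschitz constant of $f$ in $x$. The worst-case trace of the initial state after time $T$ is the nonincreasing function
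\[
\Delta(T)=\sup_V\ \sup_{x,y\in X}\big|\varphi^V_{T,0}(x)-\varphi^V_{T,0}(y)\big|.
\]

The DMS of \cite{Wang22,NN25} is the one-state model $\dot P_t=h(P_t,V_t)$ for the on-state probability, where
\begin{equation}\label{eq:DMS}
h(P,v)=k_{01}(v)(1-P)-k_{10}(v)P=K(v)\big(p(v)-P\big),
\end{equation}
$K=k_{01}+k_{10}$ and $p=k_{01}/K$. In abbreviated notation, the rates of \cite{NN25} are
\begin{align*}
k_{01}&=(1-b^+)R^+_1+b^+R^+_0,\qquad k_{10}=(1-b^-)R^-_1+b^-R^-_0,\\
R^\pm_j(v)&=\bar R\exp\big(-(v-E_j\pm\lambda)^2/\Theta_j\big),\qquad \Theta_j=4k_BT_J\gamma_j,\\
b^\pm(v)&=\mathbb E\big[q_L\,\phi(\xi^\pm+\eta v)+(1-q_L)\,\phi(\xi^\pm+(\eta-1)v)\big].
\end{align*}
Here $b^\pm$ are the two bridge populations, $\phi(z)=1/(1+e^{z/k_BT_J})$ is the Fermi function at the junction temperature $T_J$, and $\xi^\pm$ have Lorentzian distributions of positive width. The constants $\bar R,\lambda,\gamma_0,\gamma_1$ are positive, $q_L\in[0,1]$, and $E_0,E_1,\eta$ are real. Both rates are smooth and positive. We put
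\[
\Theta=\max\{\Theta_0,\Theta_1\},\qquad \Phi_{t,\tau}=\exp\Big(-\int_\tau^tK(V_s)\,ds\Big).
\]

\subsection{Averaging and steady-state properties}

Fast switching between input levels imitates the average of the corresponding vector fields. Part (a) of the next lemma is this classical fact, in the form that we need.

\begin{lemma}\label{lem:average}
Let $U^1,\dots,U^q$ be inputs of a model, and let $\theta_1,\dots,\theta_q\ge0$ sum to one. Cut each interval $[k/N,(k+1)/N)$, $k\in\mathbb Z$, into consecutive pieces of lengths $\theta_j/N$, and let $V^N=U^j$ on the $j$th piece.
\begin{enumerate}
\item[(a)] For $s\le t$, the maps $\varphi^{V^N}_{t,s}$ converge uniformly on $X$, as $N\to\infty$, to the flow of the averaged equation $\dot y_t=\sum_j\theta_jf(y_t,U^j_t)$.
\item[(b)] Suppose that the $U^j$ are constants, and that the averaged equation has two solutions $\mathbb R_-\to X$ that differ at time $0$. Then some piecewise constant input with values in $\{U^1,\dots,U^q\}$ has two distinct solutions $\mathbb R\to X$.
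\end{enumerate}
\end{lemma}

A \emph{two-level mixture} is a triple $\mu=(v_1,v_2,\theta)\in\mathcal D^2\times[0,1]$. For a function $\ell(x,v)$ we set
\[
\ell_\mu(x)=\theta\,\ell(x,v_1)+(1-\theta)\,\ell(x,v_2).
\]
The zeros of $f_\mu$ are the \emph{steady states} of $\mu$. Constant inputs correspond to $v_1=v_2$. For a one-state model every mixture has a steady state, because $f_\mu(0)\ge0\ge f_\mu(1)$. The following lemma turns an inequality at these steady states into an inequality along all solutions.

\begin{lemma}\label{lem:multiplier}
Consider a one-state model, a compact interval $I\subseteq[0,1]$ and a continuous function $\ell$ on $I\times\mathcal D$. Suppose that
\begin{enumerate}
\item[(1)] $\ell_\mu(x)\le0$ whenever $x\in I$ and $f_\mu(x)=0$, and
\item[(2)] $\ell\le C|f|$ on $I\times\mathcal D$ for some $C\ge0$.
\end{enumerate}
Then there is a Borel function $m:I\to[-C,C]$ with $\ell(x,v)\le m(x)f(x,v)$ on $I\times\mathcal D$. Moreover, $\int_s^t\ell(x_\tau,V_\tau)\,d\tau\le C$ for every solution that stays in $I$ during $[s,t]$.
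\end{lemma}

\subsection{Convergence and fading memory properties of one-state models}

We use the notions employed in \cite{NN25}, with $X$ as the state space.

\begin{definition}[cf.\ \cite{Pavlov04,NN25}]
A model is convergent for a class of inputs on $\mathbb R$ if, for each $V$ in the class, there is exactly one solution $\bar x:\mathbb R\to X$, and $\varphi^V_{t,s}(x)\to\bar x_t$ as $s\to-\infty$ for all $t$ and all $x\in X$. If no class is named, all inputs are meant. The memory functional is then $F(V)=\bar x_0$, which depends only on the restriction of $V$ to $\mathbb R_-$.
\end{definition}

\begin{definition}[cf.\ \cite{BC85,NN25}]
A weighting function is a measurable $w:\mathbb R_-\to(0,1]$ that tends to $0$ at $-\infty$. With $\|V\|_w=\operatorname*{ess\,sup}_{t\le0}w_t|V_t|$, put
\[
\omega_w(\delta)=\sup\big\{|F(V)-F(V')|:\ \|V-V'\|_w\le\delta\big\}.
\]
We say that $F$ has uniform fading memory for $w$ if $\omega_w(\delta)\to0$ as $\delta\to0$.
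\end{definition}

Uniform fading memory implies the continuity required in \cite{NN25}, so that $V\mapsto\bar x$ is a fading memory filter. The next lemma is a standard link between these notions; compare \cite{BCSF26,AOR26}.

\begin{lemma}\label{lem:FM}
If $\Delta(T)\to0$ as $T\to\infty$, then the model is convergent and $F$ has uniform fading memory for every weighting function.
\end{lemma}

For a one-state model, let $z_-$ and $z_+$ be the smallest and largest steady states of constant inputs. Call the model \emph{regular} if there is a constant $C$ such that $\partial_xf(x,v)\le C|f(x,v)|$ for all $v\in\mathcal D$ and all $x$ in a neighbourhood of $\{z_-,z_+\}$. By compactness, it is enough that $\partial_xf(z_\pm,v)<0$ whenever $f(z_\pm,v)=0$. Our main result is the following.

\begin{theorem}[Two-level test]\label{thm:test}
For every one-state model, the following are equivalent.
\begin{enumerate}
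\item[(i)] Every two-level mixture has exactly one steady state.
\item[(ii)] For every input $V$ and all $x,y\in[0,1]$, $\varphi^V_{t,0}(x)-\varphi^V_{t,0}(y)\to0$ as $t\to\infty$.
\item[(iii)] The conclusion of (ii) holds for every pulse train.
\end{enumerate}
If the model is regular, these are also equivalent to each of the following.
\begin{enumerate}
\item[(iv)] $\Delta(T)\to0$ as $T\to\infty$.
\item[(v)] The model is convergent, and $F$ has uniform fading memory for every weighting function.
\item[(vi)] The model is convergent for pulse trains.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:regular}
Regularity cannot be omitted, even for polynomial models. The model $f(x,v)=v^4+vx-x^2$ with $\mathcal D=[0,\frac12]$ satisfies (i) but is not convergent.
\end{remark}

Two-level steady states also determine how fast memory fades. Define
\begin{equation}\label{eq:nu}
\nu=\min\big\{-\partial_xf_\mu(x):\ \mu\text{ a two-level mixture},\ f_\mu(x)=0\big\},
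\end{equation}
where the minimum is over a nonempty compact set. When $\nu>0$, let
\[
\Omega_w(\delta)=\int_{-\infty}^0e^{\nu\tau}\min\{1,\delta/w_\tau\}\,d\tau.
\]

\begin{theorem}\label{thm:rate}
Consider a one-state model in which $\mathcal D$ is an interval of positive length and $f$ is $C^2$. The constants $c,C>0$ below depend only on the model.
\begin{enumerate}
\item[(a)] If $\nu>0$, then $ce^{-\nu T}\le\Delta(T)\le Ce^{-\nu T}$ for all $T\ge0$. If $\nu\le0$, then $\int_0^\infty\Delta(T)\,dT=\infty$.
\item[(b)] If $\nu>0$, the model is convergent and $\omega_w(\delta)\le C\,\Omega_w(\delta)$ for all $w$ and all $\delta>0$. In particular, \eqref{eq:NN} implies that $F$ is Lipschitz for $\|\cdot\|_w$.
\item[(c)] Suppose that $\nu>0$, and that \eqref{eq:nu} is attained at a state $x_*$ and a mixture $(v_1,v_2,\theta)$ with $\theta\,\partial_vf(x_*,v_1)\ne0$. Then $\omega_w(\delta)\ge c\,\Omega_w(\delta)$ for all $w$ and all $\delta>0$, and $F$ is Lipschitz for $\|\cdot\|_w$ if and only if \eqref{eq:NN} holds.
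\end{enumerate}
\end{theorem}

For example, in case (c) the weight $w_\tau=e^{\alpha\tau}$ gives a modulus of order $\delta$, $\delta\log(1/\delta)$ or $\delta^{\nu/\alpha}$ as $\delta\to0$, according as $\alpha<\nu$, $\alpha=\nu$ or $\alpha>\nu$. The continuous-time theorem of \cite{NN25} is contained in the special case $f=h$.

\begin{corollary}\label{cor:DMS}
For the DMS with bias in a compact interval $\mathcal D$ of positive length, $\nu=\min_{\mathcal D}K$. The functional $F(V)=\int_{-\infty}^0\Phi_{0,\tau}k_{01}(V_\tau)\,d\tau$ has uniform fading memory for every $w$. If $p'(v_*)\ne0$ at some minimizer $v_*$ of $K$ on $\mathcal D$, then $c\,\Omega_w\le\omega_w\le C\,\Omega_w$, and $F$ is Lipschitz exactly when \eqref{eq:NN} holds.
\end{corollary}

\subsection{Recurrent networks: convergence and fading memory properties}

Let $n$ identical switches be coupled through a real $n\times n$ matrix $W$, with external voltages of amplitude at most $A$:
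\begin{equation}\label{eq:network}
\dot P_{i,t}=h\big(P_{i,t},\,V_{i,t}+(WP_t)_i\big),\qquad V_t\in\mathcal D=[-A,A]^n.
\end{equation}
The analysis rests on a bound for the sensitivity of one switch to its bias.

\begin{lemma}\label{lem:gain}
There is a constant $C_0>0$, depending only on the switch parameters, with the following properties.
\begin{enumerate}
\item[(a)] $|k'(v)/k(v)+2v/\Theta|\le C_0$ for $k\in\{k_{01},k_{10}\}$ and all $v\in\mathbb R$. Also $r\big(p(r)+1-p(-r)\big)\le C_0$ for all $r\ge0$.
\item[(b)] Every solution $P_\tau\in[0,1]$ of the DMS with bias $|V_\tau|\le r$ satisfies
\[
\int_s^t\Phi_{t,\tau}\,|\partial_vh(P_\tau,V_\tau)|\,d\tau\le\frac r\Theta+C_0 .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:network}
There is a constant $B$, depending only on the switch parameters, such that the following hold for all $n$, $W$ and $A$.
\begin{enumerate}
\item[(a)] If $\rho(|W|)\,(A+\|W\|+B)<\Theta$, then $\Delta(T)$ decays exponentially. Hence \eqref{eq:network} is convergent and has uniform fading memory for every weighting function.
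\item[(b)] If $\sigma(W)>0$ and $\sigma(W)\,(A-\|W\|-B)>\Theta$, then some pulse train has two distinct solutions $\mathbb R\to X$, so \eqref{eq:network} is not convergent.
\item[(c)] If $W$ has zero diagonal, then \eqref{eq:network} is convergent for every amplitude $A$ if and only if the directed graph of the nonzero entries of $W$ has no cycle.
\end{enumerate}
\end{theorem}

Let $A_c(W)$ be the supremum of the amplitudes for which \eqref{eq:network} is convergent, or $0$ if there are none. For nonnegative coupling the bounds in (a) and (b) meet.

\begin{corollary}\label{cor:threshold}
The constant $B$ can be chosen so that the following hold for every $W$ with nonnegative entries and $\rho(W)>0$.
\begin{enumerate}
\item[(a)] $\big|A_c(W)-\Theta/\rho(W)\big|\le\|W\|+B$. In particular, $A_c(\varepsilon W)=\Theta/(\varepsilon\rho(W))+O(1)$ as $\varepsilon\downarrow0$.
\item[(b)] If $A>\Theta/(2\rho(W))+B$, the Jacobian of \eqref{eq:network} has a positive eigenvalue at some point of $X\times\mathcal D$. The network is then not contracting in any fixed norm.
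\item[(c)] If $n=1$ and $W<2/C_0$, every constant input has exactly one steady state, and it is exponentially stable, although $A_c(W)<\infty$. Thus one input level cannot replace two in Theorem~\ref{thm:test}.
\end{enumerate}
\end{corollary}

\section{Discussion}

The results locate the source of the stability found in \cite{NN25}. Every average of the DMS vector field is affine with negative slope, so the switch passes the two-level test automatically. Exact solvability is not needed for stable processing. For a regular one-state model fitted to another device, convergence and fading memory can be decided by counting the zeros of $f_\mu$, without solving a differential equation. When the test fails, an input with only two values already exhibits the failure.

Feedback changes the picture for the DMS. Feedforward networks of any depth are convergent at every amplitude. In a network without self-connections, however, any directed cycle destroys convergence for large enough inputs, no matter how weak it is. The cause is the Gaussian shape of the rates. The static gain $p'$ is bounded, whereas the gain under switching between $\pm r$ grows like $r/\Theta$. These are statements about the model. For very weak coupling, the critical amplitude will exceed the voltages at which the model has been compared with experiment.

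Two questions remain. For coupling matrices of mixed sign, $\sigma(W)$ may be smaller than $\rho(|W|)$, and Theorem~\ref{thm:network} then does not determine the critical amplitude. Also, the proof of the test uses the order of the real line. Already for planar linear systems, stability of all convex combinations does not imply stability under switching \cite{Liberzon03}, so an exact criterion for devices with several states will have to take a different form.

\section{Methods}

This section gives the proofs, in the order of the statements in \S\ref{sec:results}.

\subsection{Proof of Lemma \ref{lem:average}}

(a) Let $\chi^N_j$ be the indicator function of the union of the $j$th pieces. Then $\chi_j^N\to\theta_j$ weakly-$*$ in $L^\infty$. For an averaged solution $y$ on $[s,t]$, the functions
\[
r_N(t')=\sum_j\int_s^{t'}\big(\chi^N_j(\tau)-\theta_j\big)f(y_\tau,U^j_\tau)\,d\tau
\]
therefore tend to zero pointwise. They share a Lipschitz constant, so they tend to zero uniformly on $[s,t]$. Gronwall's inequality gives $|\varphi^{V^N}_{t,s}(y_s)-y_t|\le e^{L(t-s)}\sup|r_N|\to0$. All the flows are $e^{L(t-s)}$-Lipschitz on the compact set $X$, so the convergence is uniform in $y_s$.

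(b) Let $y^1,y^2$ be the two solutions, with $|y^1_0-y^2_0|=3\varepsilon$. For $k\ge1$ put $V=V^{N_k}$ on $[-k,-k+1)$, with $N_k$ so large that the flow across this interval is uniformly within $\varepsilon2^{-k}e^{-Lk}$ of the averaged flow. Put $V=U^1$ on $[0,\infty)$. Summing the propagated errors gives
\[
|\varphi^V_{0,-k}(y^i_{-k})-y^i_0|\le\varepsilon\qquad(k\ge1,\ i=1,2).
\]
By the Arzel\`a--Ascoli theorem, a subsequence of the solutions $\varphi^V_{\cdot,-k}(y^i_{-k})$ converges locally uniformly to a solution $\mathbb R\to X$. The limits for $i=1$ and $i=2$ differ by at least $\varepsilon$ at time $0$.

\subsection{Proof of Lemma \ref{lem:multiplier}}

If $f(x,u)$ and $f(x,v)$ have strictly opposite signs, the mixture of $u$ and $v$ with weights proportional to $1/|f(x,u)|$ and $1/|f(x,v)|$ has $x$ as a steady state. Hypothesis (1) alone therefore gives
\begin{equation}\label{eq:pair}
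\frac{\ell(x,u)}{|f(x,u)|}+\frac{\ell(x,v)}{|f(x,v)|}\le0 .
\end{equation}
With $\sup\emptyset=-\infty$, define
\[
m(x)=\max\Big\{-C,\ \sup_{u:\,f(x,u)>0}\frac{\ell(x,u)}{f(x,u)}\Big\}.
\]
This function is lower semicontinuous, and $|m|\le C$ by (2). The inequality $\ell(x,v)\le m(x)f(x,v)$ holds by definition if $f(x,v)>0$, and by (2) if $f(x,v)=0$. If $f(x,v)<0$, then (2) and \eqref{eq:pair} show that $\ell(x,v)/f(x,v)\ge m(x)$, which is again the required inequality. Finally, the substitution formula for absolutely continuous functions gives
\[
\int_s^t\ell(x_\tau,V_\tau)\,d\tau\le\int_s^tm(x_\tau)\dot x_\tau\,d\tau=\int_{x_s}^{x_t}m(z)\,dz\le C.
\]

\subsection{Proof of Lemma \ref{lem:FM}}

As $s\to-\infty$, the compact sets $\varphi^V_{t,s}(X)$ are nested and have diameter at most $\Delta(t-s)$. They shrink to a point $\bar x_t$. By continuity of the flow, $\bar x$ is a solution. Every solution $\mathbb R\to X$ lies in all of these sets, and so equals $\bar x$. This proves convergence.

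Let $\varpi(r)=\sup\{|f(x,v)-f(x,v')|:x\in X,\ |v-v'|\le r\}$. This function is bounded and tends to $0$ with $r$. Comparing the solutions for $V$ and $V'$ that start from a common state at time $-T$, Gronwall's inequality gives
\[
\omega_w(\delta)\le\Delta(T)+e^{LT}\int_{-T}^0\varpi(\delta/w_\tau)\,d\tau.
\]
Let $\delta\to0$, using dominated convergence, and then let $T\to\infty$.

\subsection{Proof of Theorem \ref{thm:test}}

The implications (ii)$\Rightarrow$(iii) and (v)$\Rightarrow$(vi) are immediate, and (iv)$\Rightarrow$(v) is Lemma~\ref{lem:FM}. Two steady states of one mixture are two solutions of the averaged equation, so (vi)$\Rightarrow$(i) by Lemma~\ref{lem:average}(b). Three implications remain. Since $f_\mu(0)\ge0\ge f_\mu(1)$, condition (i) implies that
\begin{equation}\label{eq:sign}
f_\mu>0\text{ to the left of its zero},\qquad f_\mu<0\text{ to the right of its zero}.
\end{equation}

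\paragraph{(iii)$\Rightarrow$(i).}
Suppose that $\mu=(v_1,v_2,\theta)$ has steady states $z_1<z_2$. We may assume $0<\theta<1$, by taking $v_1=v_2$ if necessary. Let $X_1=[0,z_1)\cup\{0\}$ and $X_2=(z_2,1]\cup\{1\}$, and let $V^N$ be the pulse trains of Lemma~\ref{lem:average} for $\mu$.

For each $x\in X_1$ we have $\varphi^{V^N}_{1,0}(x)\in X_1$ for all large $N$. If $z_1>0$, this holds because the averaged flow preserves the relatively open set $[0,z_1)$. If $z_1=0$, it holds because the nonnegative numbers $f(0,v_1)$ and $f(0,v_2)$ must both vanish. The same argument applies to $X_2$. Choosing $N$ successively on $[0,1),[1,2),\dots$, we obtain a pulse train for which the solutions from $0$ and $1$ lie in $X_1$ and $X_2$, respectively, at all integer times. Thus (iii) fails.

\paragraph{(i)$\Rightarrow$(ii).}
The proof is a transversal argument of Poincar\'e--Bendixson type in the plane of pairs of states. Extend $f$ by $f(0,v)-x$ for $x<0$ and by $f(1,v)+1-x$ for $x>1$. Then \eqref{eq:sign} holds on $\mathbb R$.

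Fix $x<y$, and let $\mathcal C$ be the compact convex hull of the points $(f(x,v),f(y,v))$, $v\in\mathcal D$. We claim that $\mathcal C$ misses the quadrant $\{(a,b):a\le0\le b\}$. Otherwise, moving from a common point in the direction $(-1,1)$ produces a boundary point of $\mathcal C$ in the quadrant. That point lies on a supporting line of $\mathcal C$, so it is a convex combination of two generating points. Hence $f_\mu(x)\le0\le f_\mu(y)$ for a two-level mixture, contrary to \eqref{eq:sign}.

Strict separation now gives $\alpha,\beta\ge0$ with $\beta b<\alpha a$ on $\mathcal C$. By compactness we may take $\alpha,\beta>0$, and scale them to $\alpha=1+q$, $\beta=1-q$ with $|q|<1$. Thus
\begin{equation}\label{eq:transversal}
f(y,v)-f(x,v)<q\,\big(f(x,v)+f(y,v)\big)\qquad\text{for all }v\in\mathcal D.
\end{equation}
The same $q$ works for nearby pairs, and the admissible values of $q$ form an interval. Put $s=x+y$ and $d=y-x$. A partition of unity gives a smooth function $q(s,d)\in(-1,1)$ that satisfies \eqref{eq:transversal} throughout the half-plane $d>0$.

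Distinct solutions never meet. So if (ii) fails, there are solutions $x_t<y_t$ for a common input, and times $t_k\to\infty$, such that $(s_{t_k},d_{t_k})\to(s_*,d_*)$ with $d_*>0$. Let $\zeta$ be the maximal positive solution of
\[
\zeta'(s)=q(s,\zeta(s)),\qquad\zeta(s_*)=d_*,
\]
defined on an open interval $J$. Since $|\zeta'|<1$, it tends to $0$ at any finite endpoint of $J$. Extend it by $0$ outside $J$, and consider the continuous function $H_t=d_t-\zeta(s_t)$.

By \eqref{eq:transversal} and compactness of $\mathcal D$, each point of the graph of $\zeta$ over $J$ has a neighbourhood in which $\dot H_t\le-\varepsilon$ almost everywhere, for some $\varepsilon>0$. Since $d_t>0$, all zeros of $H$ occur on this graph. Therefore $H$ is strictly decreasing near each of its zeros, and so it has at most one zero.

On the other hand, the pair $(s_t,d_t)$ moves with bounded speed. Hence there is a fixed $\tau>0$ such that, for large $k$, it stays in the neighbourhood attached to $(s_*,d_*)$ during $[t_k-\tau,t_k+\tau]$. As $H_{t_k}\to0$, the function $H$ vanishes in this interval for all large $k$. This contradiction proves (ii).

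\paragraph{(i)$\Rightarrow$(iv) for regular models.}
By \eqref{eq:sign}, $\partial_xf_\mu\le0$ at the zero of $f_\mu$. Thus $\ell=\partial_xf$ satisfies hypothesis (1) of Lemma~\ref{lem:multiplier} on $[0,1]$. We first show that it satisfies (2).

If not, there are $(x_k,u_k)\to(x,u)$ with $\partial_xf(x_k,u_k)>k|f(x_k,u_k)|$. Then $f(x,u)=0$, and $f(x_k,u_k)\ne0$ by (1). Regularity excludes $x=z_\pm$, so $z_-<x<z_+$. Choose $v_\pm$ with $f(z_\pm,v_\pm)=0$. By \eqref{eq:sign}, $f(x,v_-)<0<f(x,v_+)$. For large $k$, one of $f(x_k,v_\pm)$ therefore has the sign opposite to $f(x_k,u_k)$, and \eqref{eq:pair} gives
\[
k<\frac{\partial_xf(x_k,u_k)}{|f(x_k,u_k)|}\le\max_{\pm}\frac{|\partial_xf(x_k,v_\pm)|}{|f(x_k,v_\pm)|}.
\]
The right side is bounded, a contradiction.

Lemma~\ref{lem:multiplier} now gives $\partial_xf\le mf$ with $|m|\le C$. Define
\[
\psi(x)=\int_0^x\exp\Big(-\int_0^zm\Big)dz,\qquad g(x,v)=\psi'(x)f(x,v).
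\]
Then $e^{-C}\le\psi'\le e^C$. The function $g(\cdot,v)$ is Lipschitz, with derivative $\psi'(\partial_xf-mf)\le0$ almost everywhere, so it is nonincreasing. For solutions $x_t\le y_t$ with a common input, $H_t=\psi(y_t)-\psi(x_t)$ therefore satisfies
\[
\dot H_t=g(y_t,V_t)-g(x_t,V_t)\le0.
\]

Fix $0<\varepsilon<1$ and put $d=e^{-2C}\varepsilon$ and $I=[0,1-d]$. Suppose that $y_T-x_T\ge\varepsilon$. Since $H$ is nonincreasing, $y_t-x_t\ge d$ on $[0,T]$. On that interval, $x_t\in I$ and
\[
\dot H_t\le\tilde\ell(x_t,V_t),\qquad\text{where }\tilde\ell(x,v)=g(x+d,v)-g(x,v).
\]
If $x\in I$ and $f_\mu(x)=0$, then $\tilde\ell_\mu(x)=\psi'(x+d)f_\mu(x+d)<0$ by \eqref{eq:sign}. These pairs $(x,\mu)$ form a compact set, so there is an $\alpha>0$ with $\tilde\ell_\mu(x)+\alpha<0$ on all of them. In particular, $f$ has no zero on the compact set $\{\tilde\ell+\alpha\ge0\}$, and so $\tilde\ell+\alpha\le C'|f|$ for some $C'\ge0$. A second application of Lemma~\ref{lem:multiplier}, to $\tilde\ell+\alpha$, gives
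\[
0\le H_T\le H_0+C'-\alpha T\le e^C+C'-\alpha T.
\]
The constants $\alpha$ and $C'$ depend on $\varepsilon$ but not on the input or the solutions. Hence $\Delta(T)\le\varepsilon$ for $T>(e^C+C')/\alpha$, which proves (iv).

\subsection{Proof of Remark \ref{rem:regular}}

Here $f_\mu(x)=a+bx-x^2$, where either $a>0$ or $a=b=0$, and $f_\mu(1)<0$. In both cases there is exactly one zero in $[0,1]$. Now take $V_t=2/|t|$ for $t\le-4$. Then $1/|t|$ is a subsolution and $16/|t|^3$ is a supersolution, because
\[
f(1/|t|,V_t)=\frac1{t^2}+\frac{16}{t^4}\ge\frac1{t^2},\qquad
f(16/|t|^3,V_t)=\frac{48}{t^4}-\frac{256}{t^6}\le\frac{48}{t^4}.
\]
Consequently $\varphi^V_{-8,s}(1)\ge1/8$ and $\varphi^V_{-8,s}(0)\le1/32$ for all $s\le-8$, so the model is not convergent.

\subsection{Proof of Theorem \ref{thm:rate}}

Let $M$ bound the first and second partial derivatives of $f$.

(a) Suppose that $\nu>0$. Every zero of $f(\cdot,v)$ has negative slope, so there is exactly one, say $z(v)$. The function $z$ has a closed graph and is therefore continuous. We can write
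\[
f(x,v)=-\kappa(x,v)\big(x-z(v)\big),\qquad
\kappa(x,v)=-\int_0^1\partial_xf\big(z(v)+r(x-z(v)),v\big)\,dr.
\]
The function $\kappa$ is continuous and positive, so $\kappa\ge\kappa_0>0$. Since $\partial_xf(z(v),v)\le-\nu$,
\[
\partial_xf(x,v)+\nu\le M|x-z(v)|\le(M/\kappa_0)\,|f(x,v)|.
\]
Together with \eqref{eq:nu}, this shows that Lemma~\ref{lem:multiplier} applies to $\ell=\partial_xf+\nu$. With $C_1=e^{M/\kappa_0}$, every solution satisfies
\begin{equation}\label{eq:variational}
\exp\int_s^t\partial_xf(x_\tau,V_\tau)\,d\tau\le C_1e^{-\nu(t-s)}.
\end{equation}
The left side is the derivative of $\varphi^V_{t,s}$, so $\Delta(T)\le C_1e^{-\nu T}$.

Now let $\nu$ have any sign, and let \eqref{eq:nu} be attained at $(x_*,\mu)$. Take a solution of $\dot y=f_\mu(y)$ with $|y_0-x_*|\ge\frac12$, and put $d_t=|y_t-x_*|$. Lemma~\ref{lem:average}(a) gives $d_t\le\Delta(t)$, and Taylor's theorem gives $\dot d_t\ge-(\nu+Md_t)d_t$. Hence
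\[
\Delta(T)\ge\tfrac12\exp\Big(-\nu T-M\int_0^T\Delta(t)\,dt\Big).
\]
So if $\Delta$ is integrable, then $\Delta(T)\ge ce^{-\nu T}$. This is the required lower bound when $\nu>0$, and it contradicts integrability when $\nu\le0$.

(b) Convergence follows from (a) and Lemma~\ref{lem:FM}. Differentiate the solution for the input $V+r(V'-V)$ with respect to $r\in[0,1]$, and use \eqref{eq:variational}. This gives
\begin{equation}\label{eq:input}
|\varphi^V_{t,s}(x)-\varphi^{V'}_{t,s}(x)|\le C_1M\int_s^te^{-\nu(t-\tau)}|V_\tau-V'_\tau|\,d\tau.
\end{equation}
If $\|V-V'\|_w\le\delta$, then $|V_\tau-V'_\tau|\le\min\{\operatorname{diam}\mathcal D,\delta/w_\tau\}$ almost everywhere. Taking $t=0$ and $s\to-\infty$ gives $\omega_w\le C\,\Omega_w$. By monotone convergence,
\begin{equation}\label{eq:Lip}
\sup_{\delta>0}\frac{\Omega_w(\delta)}\delta=\int_{-\infty}^0\frac{e^{\nu\tau}}{w_\tau}\,d\tau,
\end{equation}
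so \eqref{eq:NN} makes $F$ Lipschitz.

(c) Since $\theta\,\partial_vf(x_*,v_1)\ne0$, we can choose $\varsigma\in\{-1,1\}$, $\bar u\in(0,1]$ and $c_1>0$ with the following property. For $0<u\le\bar u$ we have $v_1+\varsigma u\in\mathcal D$, and
\[
\beta(u)=\theta\big(f(x_*,v_1+\varsigma u)-f(x_*,v_1)\big)
\]
has constant sign and satisfies $|\beta(u)|\ge c_1u$.

Given $w$ and $\delta$, put $u_\tau=\bar u\min\{1,\delta/w_\tau\}$. Since $u_\tau\ge\bar u\min\{1,\delta\}$, there is a $T>0$ with $\int_{-T}^0u_\tau\,d\tau=1$. Let $V^N$ be the input of Lemma~\ref{lem:average} for the levels $v_1,v_2$ and weights $\theta,1-\theta$. Let $\hat V^N$ be the input obtained by replacing $v_1$ with $v_1+\varsigma u_\tau$ for $\tau\in[-T,0]$. Then $\|V^N-\hat V^N\|_w\le\delta$.

The solutions $\bar x$ for these two inputs share a value $x^N$ at time $-T$. For every $S>0$, this value is within $\Delta(S)$ of $\varphi^{V^N}_{-T,-T-S}(x_*)$, which tends to $x_*$. Hence $x^N\to x_*$. By Lemma~\ref{lem:average}(a), the two solutions tend on $[-T,0]$ to $x_*$ and $x_*+y_t$, where $y_{-T}=0$ and
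\[
\dot y_t=\theta f(x_*+y_t,v_1+\varsigma u_t)+(1-\theta)f(x_*+y_t,v_2)=a_ty_t+\beta(u_t).
\]
Here $a_t$ is the mean of the $x$-derivative of the averaged field between $x_*$ and $x_*+y_t$, so $a_t\ge-\nu-M(|y_t|+u_t)$. Passing to the limit in \eqref{eq:input} and integrating gives $\int_{-T}^0|y_t|\,dt\le C_1M/\nu$. Because $\beta$ has constant sign, variation of constants yields
\[
\omega_w(\delta)\ge|y_0|=\int_{-T}^0e^{\int_\tau^0a_t\,dt}|\beta(u_\tau)|\,d\tau
\ge c_1e^{-M(1+C_1M/\nu)}\int_{-T}^0e^{\nu\tau}u_\tau\,d\tau.
\]
The remaining part of the past satisfies
\[
\int_{-\infty}^{-T}e^{\nu\tau}u_\tau\,d\tau\le\frac{e^{-\nu T}}\nu\le\frac1\nu\int_{-T}^0e^{\nu\tau}u_\tau\,d\tau.
\]
Since $\int_{-\infty}^0e^{\nu\tau}u_\tau\,d\tau=\bar u\,\Omega_w(\delta)$, we obtain $\omega_w(\delta)\ge c\,\Omega_w(\delta)$ with $c$ independent of $w$ and $\delta$. The Lipschitz criterion follows from \eqref{eq:Lip}.

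\subsection{Proof of Corollary \ref{cor:DMS}}

Since $-\partial_Ph_\mu=\theta K(v_1)+(1-\theta)K(v_2)$, the minimum in \eqref{eq:nu} is $\min_{\mathcal D}K>0$. It is attained at the constant input $v_*$ and the state $p(v_*)$, where $\partial_vh=K(v_*)p'(v_*)$. Variation of constants gives the formula for $F$. The other claims follow from Theorem~\ref{thm:rate} and Lemma~\ref{lem:FM}.

\subsection{Proof of Lemma \ref{lem:gain}}

In this proof, $c$ and $C$ denote positive constants that depend only on the switch parameters.

(a) Let $a$ be any of the four functions $b^\pm$, $1-b^\pm$. The identity $|\phi'|=\phi(1-\phi)/k_BT_J$ gives $|a'|\le Ca$. A Lorentzian variable $\xi$ satisfies
\[
\mathbb E\,\phi(\xi+z)\ge\tfrac12\Pr(\xi\le-z)\ge\frac c{1+|z|},
\]
and the same lower bound holds for $\mathbb E\,(1-\phi(\xi+z))$. Hence $c/(1+|v|)\le a(v)\le1$.

Each rate $k$ is a sum of two positive terms of the form $aR_j^\pm$, $j=0,1$, with logarithmic derivatives $-2v/\Theta_j+O(1)$. The quotient $k'/k$ is the average of these logarithmic derivatives, weighted by the shares of the terms in $k$. If $\Theta_0=\Theta_1$, the first claim follows at once. Otherwise the term with the smaller $\Theta_j$ has share at most $C(1+|v|)e^{-cv^2+C|v|}$. This remains bounded after multiplication by $|v|$, and the claim follows again.

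Next, $R_j^+/R_j^-=e^{-4\lambda(v-E_j)/\Theta_j}$. With the bounds on $a$, this gives for $r\ge0$
\[
p(r)+1-p(-r)\le\frac{k_{01}(r)}{k_{10}(r)}+\frac{k_{10}(-r)}{k_{01}(-r)}\le C(1+r)e^{-4\lambda r/\Theta},
\]
which implies the second claim.

(b) By (a), for $P\in[0,1]$,
\begin{equation}\label{eq:hv}
\Big|\partial_vh(P,v)+\frac{2v}\Theta h(P,v)\Big|\le C_0K(v).
\end{equation}
Along the solution, therefore, $|\partial_vh|\le(2r/\Theta)|\dot P|+C_0K$. Put $Q=P(1-P)\in[0,\frac14]$. Expanding $\dot Q=(1-2P)\dot P$ gives the identity
\[
\dot Q+2KQ=k_{01}(1-P)+k_{10}P,
\]
whose right side is at least $|\dot P|$. Since $\partial_\tau\Phi_{t,\tau}=K(V_\tau)\Phi_{t,\tau}$, we have $\int_s^t\Phi_{t,\tau}K(V_\tau)\,d\tau\le1$ and
\[
\int_s^t\Phi_{t,\tau}|\dot P_\tau|\,d\tau\le Q_t-\Phi_{t,s}Q_s+\int_s^t\Phi_{t,\tau}K(V_\tau)Q_\tau\,d\tau\le\frac14+\frac14.
\]
Combining these bounds gives $r/\Theta+C_0$.

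\subsection{Proof of Theorem \ref{thm:network}}

We take $B=(\Theta+2)C_0$.

(a) Along a solution of \eqref{eq:network}, switch $i$ is a DMS with bias $u_i=V_i+(WP)_i$, and $|u_i|\le r:=A+\|W\|$. Let $\Phi^i$ be its transition function. The linearization along the solution is
\begin{equation}\label{eq:linearization}
z_{i,t}=\Phi^i_{t,0}z_{i,0}+\int_0^t\Phi^i_{t,\tau}\,\partial_vh(P_{i,\tau},u_{i,\tau})\,(Wz_\tau)_i\,d\tau.
\end{equation}
Put $\Gamma=r/\Theta+C_0$. The hypothesis gives $\rho(|W|)\Gamma<1$. Choose $\varrho>\rho(|W|)$ with $\varrho\Gamma<1$. The positive vector $\zeta=\sum_{k\ge0}\varrho^{-k}|W|^k\mathbf 1$ satisfies $|W|\zeta\le\varrho\zeta$. Hence $|Wz|_\zeta\le\varrho|z|_\zeta$ in the norm $|z|_\zeta=\max_i|z_i|/\zeta_i$.

Let $\nu_0>0$ be the minimum of $K$ on $[-r,r]$, and let $M$ be the maximum of $|\partial_vh|$ on $[0,1]\times[-r,r]$. For $0<\alpha<\nu_0$, Lemma~\ref{lem:gain}(b) and $\Phi^i_{t,\tau}\le e^{-\nu_0(t-\tau)}$ give
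\[
\int_0^te^{\alpha(t-\tau)}\Phi^i_{t,\tau}|\partial_vh|\,d\tau\le\Gamma_\alpha:=\Gamma+M\Big(\frac1{\nu_0-\alpha}-\frac1{\nu_0}\Big).
\]
Choose $\alpha$ so small that $\varrho\Gamma_\alpha<1$. By \eqref{eq:linearization}, the finite number $Z=\sup_{0\le t\le T}e^{\alpha t}|z_t|_\zeta$ satisfies $Z\le|z_0|_\zeta+\varrho\Gamma_\alpha Z$. Thus
\[
|z_T|_\zeta\le(1-\varrho\Gamma_\alpha)^{-1}e^{-\alpha T}|z_0|_\zeta
\]
for every input and every solution. Integrating along the segment between two initial states in the convex set $X$ shows that $\Delta(T)=O(e^{-\alpha T})$. Lemma~\ref{lem:FM} completes the proof of (a).

(b) For a two-level mixture $\mu$ of real biases, let $P_\mu\in(0,1)$ be the zero of $h_\mu$, let $K_\mu$ be the average of $K$, and define the gain
\[
G(\mu)=(\partial_vh)_\mu(P_\mu)/K_\mu .
\]
Let $r>B$. By Lemma~\ref{lem:gain}(a), $p(r)$ and $1-p(-r)$ are at most $C_0/r<\frac12$. So $h(\frac12,r)<0<h(\frac12,-r)$, and some mixture $\mu_r$ of the levels $\pm r$ has $P_{\mu_r}=\frac12$. By \eqref{eq:hv},
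\[
\frac{\partial_vh(\frac12,\pm r)}{K(\pm r)}\ge\frac{2r}\Theta\Big(\frac12-\frac{C_0}r\Big)-C_0=\frac{r-B}\Theta,
\]
and therefore
\begin{equation}\label{eq:G}
G(\mu_r)\ge(r-B)/\Theta .
\end{equation}

Now take $r=A-\|W\|$, which exceeds $B$ by hypothesis. The two levels $\pm r\mathbf 1-\frac12W\mathbf 1$ lie in $\mathcal D$. With the weights of $\mu_r$, the averaged network has the equilibrium $\frac12\mathbf 1$, with Jacobian
\[
K_{\mu_r}\big(G(\mu_r)W-I\big).
\]
By \eqref{eq:G}, $G(\mu_r)\sigma(W)>1$, so the Jacobian has an eigenvalue with positive real part. The unstable manifold theorem states that such an equilibrium of a smooth vector field, hyperbolic or not, is the limit as $t\to-\infty$ of a nonconstant solution. As the equilibrium is interior to $X$, a time shift of this solution maps $\mathbb R_-$ into $X$. Lemma~\ref{lem:average}(b), applied to it and to the equilibrium, gives the required pulse train.

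(c) If there is no cycle, then $|W|$ is nilpotent and (a) applies for every $A$. Otherwise take a shortest directed cycle. Let $S$ be its vertex set and $\Pi\ne0$ the product of its weights. Since the diagonal is zero, $S$ has at least two elements. There are no further edges within $S$, because any such edge would create a shorter cycle.

The gain $G$ is continuous on the connected set $\mathbb R^2\times[0,1]$ of mixtures, and is unbounded above by \eqref{eq:G}. At a constant bias $v$ it equals $p'(v)$, which is negative somewhere because $p(-\infty)=1$ and $p(\infty)=0$. So the range of $G$ contains $[-\varepsilon,\infty)$ for some $\varepsilon>0$. Choose mixtures $\mu_i$ whose gains $G_i$ equal $0$ outside $S$, equal $\varepsilon\operatorname{sign}\Pi$ at one vertex of $S$, and are so large at the other vertices that $\Pi\prod_{i\in S}G_i>1$.

Put $P^*=(P_{\mu_i})_i$. Consider the finitely many input levels $u-WP^*$, where each $u_i$ is a level of $\mu_i$, and give them the product weights. They lie in $\mathcal D$ when $A$ is large. The averaged network has the interior equilibrium $P^*$, with Jacobian $J=\operatorname{diag}(K_{\mu_i})(\operatorname{diag}(G_i)W-I)$, and
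\[
\det(-J)=\Big(\prod_iK_{\mu_i}\Big)\Big(1-\Pi\prod_{i\in S}G_i\Big)<0.
\]
Since $\det(sI-J)\to\infty$ as $s\to\infty$, the matrix $J$ has a positive eigenvalue. As in (b), Lemma~\ref{lem:average}(b) shows that the network is not convergent.

\subsection{Proof of Corollary \ref{cor:threshold}}

Keep $B=(\Theta+2)C_0$. By the Perron--Frobenius theorem, $\rho(W)$ is an eigenvalue of $W$, so $\sigma(W)=\rho(W)=\rho(|W|)$. Part (a) then follows from Theorem~\ref{thm:network}(a) and (b).

For (b), the Jacobian at $P=0$, $V=-A\mathbf 1$ is $K(-A)(gW-I)$, where \eqref{eq:hv} and Lemma~\ref{lem:gain}(a) give
\[
g=\frac{\partial_vh(0,-A)}{K(-A)}\ge\frac{2A}\Theta p(-A)-C_0\ge\frac{2A-B}\Theta .
\]
The hypothesis makes $g\rho(W)>1$, so there is a positive eigenvalue. Every logarithmic norm of this Jacobian is then positive.

For (c), we have $p'=p(1-p)(k_{01}'/k_{01}-k_{10}'/k_{10})$, so $|p'|\le C_0/2$ by Lemma~\ref{lem:gain}(a). The vector field is $K(v+WP)\big(p(v+WP)-P\big)$, and its second factor has negative derivative in $P$ when $0<W<2/C_0$. Hence it has exactly one zero, with negative slope. In particular, the model is regular. For $A>A_c(W)$, which is finite by (a), all the conditions of Theorem~\ref{thm:test} therefore fail, although each constant input has a single steady state.

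\end{document}
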